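# Narrow Networks Are Sample-Optimal Surrogates for Task Attribution in Well-Conditioned Linearized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model predicts the test loss obtained by training on a subset of $K$ tasks, and is fitted from a limited number of retrainings. Linear surrogates ignore task interactions, while generic regression needs about $K^D$ retrainings to capture interactions of order $D$. We determine the actual cost for ridge-regularized training on fixed features, such as the gradients of a pretrained model. We assume smooth convex losses, bounded features, and a bounded condition number. Let $r\le K$ bound the effective rank of the task gradients on every subset. We prove that, on random subsets, the test loss is approximated to any fixed fraction of its natural variance scale by a network of constant depth and width $O(r)$, whatever the numbers of samples and parameters. Hence $O(Kr)$ retrainings suffice to learn the interactions of all orders. With constant-level observation noise, $\Omega(Kr)$ random retrainings are necessary for the pairwise interactions alone. By contrast, no fixed kernel, and no RBF kernel with a tuned bandwidth, achieves a polynomial rate whose exponent is independent of the accuracy, even when $r=1$. Our constants depend on the accuracy and the condition number, and we do not show that the estimator is computationally efficient.

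## 1 Introduction

When a model is trained on $K$ tasks, its test loss is a function $F(\mathbf s)$ of the vector $\mathbf s\in\{0,1\}^K$ that records which tasks were used. Task attribution, task selection, and the detection of negative transfer are all questions about this function. Each value of $F$ costs a training run, so one evaluates it on some random subsets and fits a surrogate to the results.

Linear surrogates (Ilyas et al., 2022; Li et al., 2023) need roughly $K$ runs but cannot express interactions. Zhang, Duan and Zhang (2026) replace them with kernel ridge regression and report better attribution. They obtain outcomes by linearizing a pretrained model, which turns each run into a regularized logistic regression on gradient features. They justify the RBF kernel by its ability to interpolate every function on the cube.

This leaves the cost open. Interpolation takes $2^K$ runs. Polynomial regression takes about $K^D$ runs, where the degree $D$ grows as the target error shrinks. *How many runs does it take to learn $F$, and is a kernel the right way to use them?*

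In this paper, we answer both questions for well-conditioned linearized models with smooth convex losses and bounded features. The answer depends on the effective rank $r\le K$ of the task gradients. We measure squared error against a scale $\sigma^2$ that bounds the variance of $F$ up to a constant, and we fix the relative error $\varepsilon$.

Our main result is structural: $F$ is within $\varepsilon\sigma^2$ of a network with $O(r)$ multiplication units and constant depth (Theorem 3.1). The tasks may contain any number of samples, in any dimension, and $F$ is defined through the exact minimizer of the training objective. Such a network has $O(Kr)$ parameters, so $O(Kr)$ retrainings suffice (Theorem 3.2). For cross-entropy training this is at most $O(K^2)$, with no assumption on the labels (Corollary 3.3).

We then show that, under constant-level noise, the pairwise interactions already require $\Omega(Kr)$ random retrainings (Theorem 4.1). Higher orders therefore cost only a constant factor more than pairs. Kernels fixed in advance cannot exploit this. For every exponent $J$, there is a fixed accuracy that they cannot reach with $K^J$ runs, on problems where $O(K)$ runs suffice (Theorem 4.2).

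Taken together, these results give the minimax number of retrainings, $\Theta(Kr)$, and a surrogate class that attains it. To our knowledge, earlier guarantees for nonlinear surrogates assume that $F$ has a special form. Here the form is derived from the training objective.

## 2 Preliminaries

**Problem setup.** A sample $i$ has a feature matrix $A_i\in\mathbb R^{c\times d}$ and a weight $w_i>0$. A training sample belongs to a task $k(i)\in[K]$ and has a loss $\ell_i:\mathbb R^c\to\mathbb R$. Define

$$
L_k(W)=\sum_{i:\,k(i)=k}w_i\,\ell_i(A_iW),\qquad 
\widehat W(\mathbf s)=\arg\min_{W\in\mathbb R^d}\ \sum_{k=1}^K s_kL_k(W)+\frac\lambda2\|W\|^2 .
$$

A test sample has a metric $\phi_i:\mathbb R^c\to\mathbb R$, and the test weights sum to one. The function to be learned is

$$
F(\mathbf s)=\sum_{i\in\mathrm{test}}w_i\,\phi_i\big(A_i\widehat W(\mathbf s)\big).
$$

This covers an average test loss and a single test logit. It includes the outcome computed in Algorithm 2 of Zhang, Duan and Zhang (2026). There, $A_i$ is a projected gradient of the pretrained model, and the pretrained logits are absorbed into $\ell_i$ and $\phi_i$.

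**Task gradients.** Let $h_k(\mathbf s)=\nabla L_k(\widehat W(\mathbf s))$, and let $\Gamma(\mathbf s)$ be the $K\times K$ Gram matrix of these vectors. Matrix norms are spectral unless marked otherwise.

**Assumption 2.1.** There are $\kappa\ge1$, $\gamma>0$, $r\in[1,K]$, and a sequence $(b_q)$ such that:

1. Each $\ell_i$ is convex with $\nabla^2\ell_i\preceq I$. The partial derivatives of order $q$ of $\ell_i$ (for $q\ge2$) and of $\phi_i$ (for $q\ge1$) are bounded by $b_q$.
2. For every $\mathbf s$, $\|\Gamma(\mathbf s)\|\le\gamma$ and $\operatorname{tr}\Gamma(\mathbf s)\le r\gamma$.
3. $\sum_{i\in\mathrm{train}}w_iA_i^\top A_i\preceq\kappa\lambda I$, and $\|A_i\|^2\le\kappa\lambda^2/\gamma$ for every training and test sample.

Condition 2 defines the parameters $\gamma$ and $r$, and one can always take $r=\min(K,d)$. Condition 3 bounds the condition number and ensures that one task moves any logit vector by at most $\sqrt\kappa$. That effect need not be small, so $F$ need not be close to linear.

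The letter $C$ denotes constants depending only on $\kappa$, $c$, $(b_q)$, and the accuracy parameters in use. They never depend on $K$, $r$, $d$, or the number of samples.

**The error scale.** Subsets have independent Bernoulli$(p)$ coordinates, with $p\in(0,1)$. Define

$$
\sigma^2=\frac{\gamma}{\lambda^2}\Big\|\sum_{i\in\mathrm{test}}w_iA_i^\top A_i\Big\| .
$$

Let $\partial_kF(\mathbf s)$ be the value of $F$ with task $k$ included minus its value with task $k$ excluded.

**Proposition 2.2.** *Under Assumption 2.1, $\sum_k(\partial_kF(\mathbf s))^2\le C\sigma^2$ for every $\mathbf s$. Consequently $\operatorname{Var}F\le C\sigma^2$.*

The examples in Section 4 have variance of order $\sigma^2$, so the scale cannot be improved over this class.

**Surrogate models.** A retraining on $\mathbf s$ returns $F(\mathbf s)$ plus independent $N(0,\tau^2\sigma^2)$ noise, with $\tau\in[0,1]$. The learner knows the parameters of Assumption 2.1 and $\sigma$, but not the data.

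Let $\mathcal N(q,L)$ be the class of *product networks* with $L$ layers of at most $q$ units. Each unit is the product of two affine functions of the input and the units in earlier layers. The output is an affine function of the input and all units.

## 3 Methods

### 3.1 Approximating the test loss by a narrow network

**Theorem 3.1.** *Under Assumption 2.1, for every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\kappa,c,(b_q))$ and a network $g\in\mathcal N(Cr,C)$ such that*

$$
\mathbb E_{\mathbf s}\big(F(\mathbf s)-g(\mathbf s)\big)^2\le\varepsilon\sigma^2 .
$$

When $r$ is bounded, $F$ is thus close to a polynomial in a bounded number of linear task scores. When $r=K$, a bounded number of multiplications per task accounts for the interactions of all orders.

The difficulty is that the trained weights can fluctuate $\sqrt r$ times more in Euclidean norm than in any one direction. An approximation of the weights with small relative error therefore says little about a single prediction. We instead control the *spectral norm* of the interaction coefficients of the weights. The proof, in Appendices A.1–A.4, has three steps.

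1. **Local expansion.** Fix a subset and consider all ways of flipping at most $D$ tasks. Gradient descent from the trained model converges geometrically in the spectral norms of these finite differences. A bounded number of steps therefore gives a polynomial that reproduces all local interactions up to order $D$.
2. **Compression.** At each step, the coefficient matrix of the per-sample gradients has spectral norm $O(1)$ and squared Frobenius norm $O(r)$. Spectral sparsification selects $O(r)$ of its rows that nearly span the others. This turns the polynomial into a narrow network.
3. **Averaging.** The Fourier coefficients of $F$ are averages of local interactions. We write the low-degree part of $F$ as an average of the local networks, evaluated at random complex task weights. The variance is bounded, so a bounded number of them suffices.

### 3.2 Learning the surrogate

**Algorithm 1: Narrow network surrogate.**

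**Input:** Number of runs $m$, width $q$, depth $L$, clipping radius $R$.

1. Draw $\mathbf s^{(0)},\dots,\mathbf s^{(m)}$ independently and observe the outcomes $y_0,\dots,y_m$.
2. Let $[\,\cdot\,]$ denote clipping to the interval with center $y_0$ and radius $R\sigma$.
3. Find $\hat g\in\mathcal N(q,L)$ minimizing $\frac1m\sum_{t=1}^m([g(\mathbf s^{(t)})]-[y_t])^2$, up to an additive $\sigma^2/m$.
4. Return $\widehat F=[\hat g]$.

**Theorem 3.2.** *Under Assumption 2.1, for every $\varepsilon>0$ there are choices $q\le Cr$ and $L,R\le C$ such that, for all $\tau\in[0,1]$ and $m\ge CKr$, Algorithm 1 satisfies*

$$
\mathbb E\big(\widehat F(\mathbf s)-F(\mathbf s)\big)^2\le\varepsilon\sigma^2 .
$$

*The expectation is over the runs and a fresh subset $\mathbf s$.*

For cross-entropy, the gradient condition holds automatically.

**Corollary 3.3.** *Let each $L_k$ be the average softmax cross-entropy over task $k$, with arbitrary labels and logit offsets. Let $F$ be an average test cross-entropy or a test logit. Suppose that $\|A_i\|^2\le\kappa\lambda$ for all samples and $\sum_{i\in\mathrm{train}}w_iA_i^\top A_i\preceq\kappa\lambda I$. Then Theorems 3.1 and 3.2 hold with*

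$$
r=\min(K,d),\qquad \sigma^2=\frac{2\kappa}{\lambda}\Big\|\sum_{i\in\mathrm{test}}w_iA_i^\top A_i\Big\|\le2\kappa^2 .
$$

*In particular, $O(K^2)$ retrainings suffice for any fixed accuracy, for all task sizes and dimensions.*

Both results are proved in Appendix A.5.

## 4 Lower Bounds

In this section $p=1/2$, $\kappa=c=1$, and $(b_q)$ are the derivative bounds of the logistic loss. The *pairwise part* of a function on the cube is the degree-two part of its Fourier expansion.

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for all large $K$, all $r\in[1,K]$, and all $\tau\in(0,1]$. Suppose an estimator recovers the pairwise part of $F$ with expected squared error at most $\varepsilon_0\sigma^2$ on every problem satisfying Assumption 2.1. If it uses $m$ random subsets, then*

$$
m\ge \frac{c_0Kr}{\log(2+1/\tau)} .
$$

*If it chooses its subsets adaptively, then $m\ge c_0Kr/\log(2+K/\tau)$.*

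Thus Algorithm 1 is optimal up to a constant for fixed $\tau>0$ and $\varepsilon\le\varepsilon_0$. Adaptivity or polynomially small noise can save at most a factor of order $\log K$.

A *kernel surrogate* has the form

$$
\alpha+\beta^\top\mathbf s+\sum_{t=1}^m\theta_t\,\mathcal K(\mathbf s^{(t)},\mathbf s),
$$

where the subsets are chosen without seeing outcomes and the coefficients depend arbitrarily on the outcomes. The kernel may be any function fixed in advance. It may also be any function of Hamming distance chosen after seeing the outcomes, which covers RBF kernels with cross-validated bandwidth.

**Theorem 4.2.** *For every $J$ there is $\varepsilon_J>0$ such that, for all large $K$, every kernel surrogate with $m\le K^J$ has expected squared error at least $\varepsilon_J\sigma^2$ on some problem satisfying Assumption 2.1 with $r=1$. This holds even without noise.*

On the same problems, Algorithm 1 reaches that accuracy with $O(K)$ runs. The proofs are in Appendix A.6.

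## 5 Related Work

The first line of work fits surrogates to retraining outcomes. Li et al. (2023) analyze the sample complexity of linear surrogates, and Saunshi et al. (2023) study their residuals by Fourier analysis. After Zhang, Duan and Zhang (2026), Zhang et al. (2026) proved a sample complexity bound for structured kernel surrogates, assuming that $F$ has bounded RKHS norm. Heidari et al. (2026) propose tensor network surrogates and prove low-rank representations for stylized coverage functions. Our bounds start from the training objective and come with a matching lower bound.

A second line predicts deletions from access to the model. Rubinstein and Hopkins (2026) give sharp analyses of influence functions (Koh and Liang, 2017) and Newton steps for convex training. These are fixed approximations whose error cannot be reduced by more runs. Gunn (2026) sketches general training algorithms efficiently, assuming that their Taylor coefficients decay in Frobenius norm. His main setting is a small deletion set, whereas we allow a constant fraction of the tasks to be removed. Our use of random complex weights is related to his use of random complex directions.

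A third line learns functions on the cube. Given Proposition 2.2, the algorithm of Linial et al. (1993) needs $K^{O(1/\varepsilon)}$ samples. The logarithmic bound of Eskenazis and Ivanisvili (2022) measures error against the supremum norm, which here can be of order $\sqrt K\sigma$.

Several of our tools are standard. Layerwise compression is used in generalization theory (Arora et al., 2018; Suzuki et al., 2020). Row selection comes from Batson et al. (2012), in the stable-rank form of Cohen et al. (2016). The averaging step is Maurey's sampling argument (see Barron, 1993), and Lemma A.2 is a discrete analogue of Moser's composition estimate. Theorem 4.2 applies a known dimension argument (see Kamath et al., 2020); Ghorbani et al. (2021) prove related barriers for kernels. The new ingredients are convergence and compression in spectral norms of finite differences, and the passage from local expansions to one narrow network.

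## 6 Conclusion

For well-conditioned linearized training, the test loss is close to a network whose width is proportional to the effective rank of the task gradients. At fixed accuracy and noise level, the minimax number of retrainings is $\Theta(Kr)$, and fixed kernels can miss this rate by any polynomial factor.

The results are statistical, and we report no experiments. We have not tracked the constants, which our proof makes very large. Fitting the network is a nonconvex problem. Efficient fitting, the optimal dependence on $\varepsilon$ and $\kappa$, and training with feature learning remain open.

## A Complete Proofs

**Notations.** Replace each $A_i$ by $(\sqrt\gamma/\lambda)A_i$, each training weight by $(\lambda/\gamma)w_i$, and $\lambda$ by $1$. This rescales the minimizer and leaves $F,\kappa,r,\sigma$ unchanged. We may therefore assume $\lambda=\gamma=1$.

Stack the matrices $\sqrt{w_i}A_i$ of the training samples into $\mathbf A$, and those of the test samples into $\mathbf A_{\rm te}$. Then

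$$
\|\mathbf A\|^2\le\kappa,\qquad \|\mathbf A_{\rm te}\|=\sigma,\qquad \|A_i\|^2\le\kappa .
$$

Constants may depend on auxiliary parameters that have already been fixed. They do not depend on $p$ or on the subset around which we expand.

### A.1 Norms of finite differences

Fix $D\ge1$ and let $\mathbb B=\{U\subseteq[K]:|U|\le D\}$. Let $f$ be a function on $\mathbb B$ with values in a Euclidean space; matrix values carry the Frobenius norm. For disjoint $S,U$ with $S\cup U\in\mathbb B$, and for $0\le j\le D$, put

$$
\Delta_Sf(U)=\sum_{V\subseteq S}(-1)^{|S\setminus V|}f(U\cup V),\qquad
|f|_j=\max_{|U|\le D-j}\Big(\sum_{|S|=j,\ S\cap U=\emptyset}\|\Delta_Sf(U)\|^2\Big)^{1/2}.
$$

For a vector-valued $Z$, the spectral version is

$$
\|Z\|_j=\sup_{\|u\|=1}|\langle u,Z\rangle|_j .
$$

Write $|f|_*$ and $\|Z\|_*$ for the maxima over $0\le j\le D$. For a constant matrix $M$ we have $\|MZ\|_j\le\|M\|\|Z\|_j$. Since $A_i$ has $c$ rows,

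$$
|A_iZ|_j\le\sqrt{c\kappa}\,\|Z\|_j. \tag{1}
$$

**Lemma A.1 (Products).** *For vector-valued $b$ and $Z$,*

$$
|\langle b,Z\rangle|_j\le|b|_0\|Z\|_j+2^j\sum_{l=1}^j|b|_l\,\|Z\|_{j-l}.
$$

*Proof.* Induction on $|S|$ gives the Leibniz rule

$$
\Delta_S\langle b,Z\rangle(U)=\sum_{V\subseteq S}\big\langle\Delta_Vb(U),\,\Delta_{S\setminus V}Z(U\cup V)\big\rangle .
$$

Fix $U$ and a set $V$ of size $l$. The sum over $S\supseteq V$ of the square of the corresponding term is at most $\|\Delta_Vb(U)\|^2\|Z\|_{j-l}^2$. By Cauchy–Schwarz over the $\binom jl$ choices of $V\subseteq S$, the terms with $|V|=l$ contribute at most $\binom jl^{1/2}|b|_l\|Z\|_{j-l}$ to the norm. Sum over $l$. ∎

**Lemma A.2 (Compositions).** *Let $1\le j\le D$, and let $f:\mathbb B\to\mathbb R^c$ satisfy $|f|_l\le R$ for all $l<j$. Suppose that the partial derivatives of a scalar function $g$ of orders $1,\dots,j$ are bounded by $\beta$ on the ball of radius $R$. Then*

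$$
|g(f)|_j\le C(j,c,R)\,\beta\,(1+|f|_j).
$$

*Proof.* Fix $U$ and $S$ with $|S|=j$. For $t\in[0,1]^S$, let

$$
\bar f(t)=\sum_{V\subseteq S}\Delta_Vf(U)\prod_{k\in V}t_k .
$$

This multilinear interpolation stays in the ball of radius $R$. The difference $\Delta_S[g(f)](U)$ is the integral over $[0,1]^S$ of the mixed derivative of $g(\bar f)$ in all variables of $S$.

By the chain rule, that derivative is a sum over partitions of $S$. Each block $B$ contributes the mixed derivative of $\bar f$ in the variables of $B$, whose norm is at most $\sum_{B\subseteq V\subseteq S}\|\Delta_Vf(U)\|$. Hence $|\Delta_S[g(f)](U)|$ is at most $C\beta$ times a sum of boundedly many products

$$
\prod_{a=1}^q\|\Delta_{S_a}f(U)\|,\qquad q\le j,\quad S_a\ne\emptyset,\quad \bigcup_aS_a=S.
$$

Square and sum over $S$. A tuple $(S_a)$ determines $S$, so the products in which every $S_a$ is a proper subset contribute at most $\sum_{q\le j}(jR^2)^q$. If some $S_a=S$, bound each other factor by $2^j|f|_0\le2^jR$. These products contribute at most $C|f|_j^2$. ∎

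It is essential below that this bound is linear in the top-order norm.

### A.2 Local expansion around one subset

Fix $\mathbf s$ and put $\nu_k=1-2s_k$. Identify $U\in\mathbb B$ with its indicator vector $\zeta$. Flipping the tasks in $U$ gives the subset $\mathbf s^\zeta$ with coordinates $s_k+\nu_k\zeta_k$. Let

$$
X(\zeta)=\widehat W(\mathbf s^\zeta)-\widehat W(\mathbf s),\qquad H\zeta=\sum_k\nu_k\zeta_kh_k(\mathbf s),\qquad z_i=A_i\widehat W(\mathbf s).
$$

Then $\|H\|\le1$ and $\|H\|_F^2\le r$. Define

$$
\begin{aligned}
&\psi_i(t)=\nabla\ell_i(z_i+t)-\nabla\ell_i(z_i), &&\chi_i=s_{k(i)}+\nu_{k(i)}\zeta_{k(i)} &&\text{for training samples},\\
&\psi_i(t)=\phi_i(z_i+t)-\phi_i(z_i), &&\chi_i=1 &&\text{for test samples}.
\end{aligned}
$$

In both cases $\psi_i(0)=0$, and the derivatives of $\psi_i$ of each positive order are uniformly bounded.

Let $G(Z)$ stack the vectors $\sqrt{w_i}\,\chi_i\psi_i(A_iZ)$ over the training samples, and let $G_{\rm te}(Z)$ stack them over the test samples. Let $v=(\sqrt{w_i})_{i\in\rm test}$, a unit vector. Subtracting the optimality conditions at $\mathbf s$ and $\mathbf s^\zeta$ gives the first identity below, and the second is the definition of $F$:

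$$
X+H\zeta+\mathbf A^\top G(X)=0,\qquad F(\mathbf s^\zeta)-F(\mathbf s)=\langle v,G_{\rm te}(X)\rangle. \tag{2}
$$

We also have

$$
G(Z)-G(Z')=Y\mathbf A(Z-Z'), \tag{3}
$$

where $Y$ is block diagonal with blocks

$$
Y_i=\chi_i\int_0^1\nabla\psi_i\big(A_i(Z'+\theta(Z-Z'))\big)\,d\theta .
$$

The same identity holds for $G_{\rm te}$ with $\mathbf A_{\rm te}$. For a unit vector $u$ with blocks $u_i$, summing over blocks gives

$$
|Y^\top u|_l\le\max_i|Y_i|_l. \tag{4}
$$

Finally, $|\chi_i|_0,|\chi_i|_1\le1$, and the higher differences of $\chi_i$ vanish. By Lemma A.1, $|\chi_iy|_j\le C(|y|_j+|y|_{j-1})$ for $j\ge1$.

**Lemma A.3.** *Let $\|Z\|_*,\|Z'\|_*\le R$. Suppose that the partial derivatives of all $\psi_i$ of orders $1,\dots,D+1$ are bounded by $\beta$ on the ball of radius $\sqrt{c\kappa}R$. Then*

$$
\|G(Z)-G(Z')\|_*\le C_R\beta\|Z-Z'\|_*,\qquad \|G_{\rm te}(Z)-G_{\rm te}(Z')\|_*\le C_R\beta\sigma\|Z-Z'\|_* .
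$$

*This remains true with any smooth maps in place of the $\psi_i$.*

*Proof.* By (1) and Lemma A.2, $|Y_i|_*\le C_R\beta$. Apply (4) and Lemma A.1 to $\langle Y^\top u,\mathbf A(Z-Z')\rangle$, and likewise for the test samples. ∎

Put $\eta=1/(1+\kappa)$ and consider gradient descent for (2):

$$
X_0=0,\qquad X_{t+1}=(1-\eta)X_t-\eta H\zeta-\eta\mathbf A^\top G(X_t). \tag{5}
$$

**Lemma A.4 (Convergence).** *With $\rho=1-\eta/(D+1)$, we have $\|X_t\|_*\le C$ and $\|X-X_t\|_*\le C\rho^t$ for all $t$.*

*Proof.* Let $E_t=X_{t+1}-X_t$ and $\rho_j=1-\eta/(j+1)$. We prove $\|E_t\|_j\le C\rho_j^t$ by induction on $j$.

We have $E_0=-\eta H\zeta$. So $\|E_0\|_0\le\sqrt D$, $\|E_0\|_1\le1$, and the higher norms vanish. By (3),

$$
E_t=M_tE_{t-1},\qquad M_t=(1-\eta)I-\eta\mathbf A^\top Y_t\mathbf A,
$$

where $Y_t$ corresponds to the pair $X_t,X_{t-1}$. At every point of $\mathbb B$, convexity gives $0\preceq Y_t\preceq I$. Since $\eta\kappa=1-\eta$, it follows that $0\preceq M_t\preceq(1-\eta)I$. This proves the case $j=0$. It also shows that $X_t$ converges pointwise to the unique solution $X$ of (2).

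Now let $j\ge1$, and write $e_t=\|E_t\|_j$ and $\Sigma_t=e_0+\dots+e_t$. For a unit vector $u$, the function $b=M_tu$ satisfies $|b|_0\le1-\eta$. By (4), it also satisfies $|b|_l\le\max_i|Y_{t,i}|_l$ for $l\ge1$. Lemma A.1 gives

$$
e_t\le(1-\eta)e_{t-1}+2^j\sum_{l=1}^j\max_i|Y_{t,i}|_l\,\|E_{t-1}\|_{j-l}.
$$

Consider the arguments $A_i(X_{t-1}+\theta E_{t-1})$ that appear in $Y_{t,i}$. By (1) and the induction hypothesis, their norms of order below $j$ are bounded uniformly in $t$. Their norms of order $j$ are at most $\sqrt{c\kappa}\,\Sigma_{t-1}$. Lemma A.2 therefore gives $|Y_{t,i}|_l\le C$ for $l<j$, and $|Y_{t,i}|_j\le C(1+\Sigma_{t-1})$. Hence

$$
e_t\le(1-\eta)e_{t-1}+C\rho_{j-1}^t(1+\Sigma_{t-1}). \tag{6}
$$

Summing over $1\le t\le T$ and rearranging,

$$
1+\Sigma_T\le C+C\sum_{t=1}^T\rho_{j-1}^t(1+\Sigma_{t-1}).
$$

Since $\sum_t\rho_{j-1}^t<\infty$, the discrete Gronwall inequality gives $\Sigma_T\le C$ for all $T$. Then (6) yields $e_t\le C(t+1)\rho_{j-1}^t\le C\rho_j^t$. This completes the induction. Summing the increments proves the lemma. ∎

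**Proof of Proposition 2.2.** Take $D=1$. Lemmas A.3 and A.4 give $|\langle v,G_{\rm te}(X)\rangle|_1\le C\sigma$. By (2), this is the first claim. The Efron–Stein inequality gives the second. ∎

Next we replace the losses by polynomials. Given polynomial maps $P_i$ with $P_i(0)=0$, define $\widetilde G$, $\widetilde G_{\rm te}$, and $\widetilde X_t$ by using $P_i$ in place of $\psi_i$. Set

$$
f=\langle v,\widetilde G_{\rm te}(\widetilde X_T)\rangle. \tag{7}
$$

**Lemma A.5.** *For every $\delta>0$, one can choose $T$ and the $P_i$ so that*

$$
\big|f-\big(F(\mathbf s^\zeta)-F(\mathbf s)\big)\big|_*\le\delta\sigma .
$$

*The number $T$ and the degrees and coefficients of the $P_i$ are bounded in terms of $\delta,D,\kappa,c,(b_q)$.*

*Proof.* By Lemmas A.3 and A.4, choose $T$ so that $\|G_{\rm te}(X)-G_{\rm te}(X_T)\|_*\le\delta\sigma/2$. Let $R$ exceed the bound on $\sup_t\|X_t\|_*$ by one.

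On the closed ball of radius $\sqrt{c\kappa}R$, all admissible $\psi_i$ lie in a fixed bounded subset of $C^{D+2}$. By Arzelà–Ascoli, this subset is precompact in $C^{D+1}$, where polynomials are dense. Thus, for each $\beta>0$, there is a finite list of polynomial maps that approximates every admissible $\psi_i$ within $\beta$ in all derivatives of orders $1,\dots,D+1$. Subtracting constant terms makes them vanish at zero. Choose the $P_i$ from this list.

Apply Lemma A.3 to the maps $P_i-\psi_i$ with $Z'=0$. Whenever $\|Z\|_*\le R$, it gives

$$
\|\widetilde G(Z)-G(Z)\|_*\le C\beta,\qquad \|\widetilde G_{\rm te}(Z)-G_{\rm te}(Z)\|_*\le C\beta\sigma .
$$

Applying the lemma to $\psi_i$ as well, we get

$$
\|\widetilde X_{t+1}-X_{t+1}\|_*\le C\big(\|\widetilde X_t-X_t\|_*+\beta\big)
$$

as long as $\|\widetilde X_t-X_t\|_*\le1$. For small $\beta$ this condition holds up to time $T$, and $\|\widetilde X_T-X_T\|_*\le C\beta$. The final error is at most $\delta\sigma/2+C\beta\sigma$. Choose $\beta$ so that this is at most $\delta\sigma$. ∎

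### A.3 Compressing the local polynomial

We now regard $\zeta_1,\dots,\zeta_K$ as formal variables, without imposing $\zeta_k^2=\zeta_k$. A vector polynomial $Z=\sum_\alpha Z_\alpha\zeta^\alpha$ has a coefficient matrix with columns $Z_\alpha$, so each row is an entry of $Z$. Write $\|Z\|_{\rm op}$ and $\|Z\|_F$ for its spectral and Frobenius norms.

A monomial of degree at most $N$ has at most $2^N$ ordered factorizations into two monomials. If $\deg b+\deg Z\le N$, Cauchy–Schwarz gives

$$
\|\langle b,Z\rangle\|_F^2\le2^N\sum_{\alpha,\alpha'}\langle b_\alpha,Z_{\alpha'}\rangle^2\le2^N\|b\|_F^2\|Z\|_{\rm op}^2. \tag{8}
$$

Suppose that $Z,Z'$ have bounded degree and bounded spectral norm. Then $\|A_iZ\|_F\le\sqrt{c\kappa}\|Z\|_{\rm op}\le C$, and likewise for $Z'$. By the scalar case of (8), the blocks in (3), formed with the $P_i$, have bounded degree and satisfy $\|Y_i\|_F\le C$.

Applying (8) with $b=Y^\top u$ gives the first bound below. Applying it entry by entry, with $Z'=0$, gives the second:

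$$
\|\widetilde G(Z)-\widetilde G(Z')\|_{\rm op}\le C\|Z-Z'\|_{\rm op},\qquad \|\widetilde G(Z)\|_F\le C\|Z\|_F. \tag{9}
$$

The same bounds hold for $\widetilde G_{\rm te}$ with an extra factor $\sigma$.

We use the following result of Cohen et al. (2016, Section 4). For every matrix $M$, integer $k\ge1$, and $\epsilon\in(0,1/2)$, there is a diagonal matrix $\Lambda$ with $O(k/\epsilon^2)$ nonzero entries such that

$$
\|(\Lambda M)^\top\Lambda M-M^\top M\|\le\epsilon\big(\|M\|^2+\|M\|_F^2/k\big).
$$

Let $\Pi$ be the orthogonal projection onto the span of the selected rows. Then $\Lambda M(I-\Pi)=0$, so $\|M(I-\Pi)\|^2$ obeys the same bound. Taking $k=\lceil r\rceil$ gives:

> **Row selection.** If $\|M\|\le a$ and $\|M\|_F^2\le a^2r$, then for $\delta'\in(0,1)$ there are $O(r/\delta'^4)$ rows whose span satisfies $\|M-M\Pi\|\le\delta'a$.

**Lemma A.6.** *Let $f$ be as in Lemma A.5. There are constants $N$ and $C_0$ such that, for every $\delta'\in(0,1)$, some $g\in\mathcal N(C_{\delta'}r,C_0)$ satisfies*

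$$
\deg f,\ \deg g\le N,\qquad \|g\|_F\le C_0\sigma,\qquad \|g-f\|_F\le C_0\delta'\sigma .
$$

*Proof.* Start from $Z_0=0$. Given $Z_t$, apply row selection to $\widetilde G(Z_t)$. Let $\mathcal P_t$ replace each entry by its projection onto the span of the selected entries, and set

$$
Z_{t+1}=(1-\eta)Z_t-\eta H\zeta-\eta\mathbf A^\top\mathcal P_t\widetilde G(Z_t).
$$

The projection increases neither norm, nor the degree. We have $\|H\zeta\|_{\rm op}\le1$ and $\|H\zeta\|_F\le\sqrt r$. Induction using (9) shows that, for $t\le T$, both $Z_t$ and $\widetilde X_t$ have bounded degree, spectral norm at most $C$, and Frobenius norm at most $C\sqrt r$. These bounds do not depend on $\delta'$.

Row selection therefore applies with $a=C$ at every step. By (9),

$$
\|Z_{t+1}-\widetilde X_{t+1}\|_{\rm op}\le C\big(\|Z_t-\widetilde X_t\|_{\rm op}+\delta'\big),
$$

so $\|Z_T-\widetilde X_T\|_{\rm op}\le C\delta'$. Apply row selection once more to $\widetilde G_{\rm te}(Z_T)$, with $a=C\sigma$, and put

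$$
g=\langle v,\mathcal P_T\widetilde G_{\rm te}(Z_T)\rangle .
$$

The norm and degree bounds follow from (9) and $\|v\|=1$.

It remains to count units. Every entry of $Z_t$ is a linear combination of the variables $\zeta_k$ and the entries selected before time $t$. An entry selected at time $t$ is a polynomial of bounded degree in $\chi_i$ and the $c$ entries of $A_iZ_t$. It thus requires boundedly many additional product units and layers. There are $T+1$ stages, each selecting $O(r/\delta'^4)$ entries. ∎

### A.4 Proof of Theorem 3.1

In this subsection $\|\cdot\|_2$ is the $L^2$ norm over a random subset $\mathbf s'$. We assume $\varepsilon<1$.

**Step 1: Truncation.** Write $\partial_S=\prod_{k\in S}\partial_k$. The Fourier expansion of $F$ is

$$
F(\mathbf s')=\sum_S\mathbb E_{\mathbf s}[\partial_SF(\mathbf s)]\prod_{k\in S}(s'_k-p). \tag{10}
$$

The products are orthogonal and have norm at most one. Let $F_{\le D}$ contain the terms with $|S|\le D$. By Parseval and Proposition 2.2,

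$$
\|F-F_{\le D}\|_2^2\le\frac{p(1-p)}D\,\mathbb E\sum_k(\partial_kF)^2\le\frac{C\sigma^2}{D},
$$

where $C$ does not depend on $D$. Fix $D$ so that this is at most $\varepsilon\sigma^2/9$.

**Step 2: Local networks.** For a polynomial $g$, let $g[S]$ be the sum of its coefficients over the monomials with support exactly $S$. This equals $\Delta_Sg(\emptyset)$. At most $2^N$ monomials of degree at most $N$ have a given support, so $\sum_Sg[S]^2\le2^N\|g\|_F^2$.

The difference of $F(\mathbf s^\zeta)$ along $S$ at $\zeta=0$ is $\nu^S\partial_SF(\mathbf s)$, where $\nu^S=\prod_{k\in S}\nu_k$. Choose first $\delta$ in Lemma A.5 and then $\delta'$ in Lemma A.6. For every $\mathbf s$, we obtain $g_{\mathbf s}\in\mathcal N(Cr,C)$ of degree at most $N$, with $\|g_{\mathbf s}\|_F\le C\sigma$ and

$$
\sum_{1\le|S|\le D}\big(\nu^Sg_{\mathbf s}[S]-\partial_SF(\mathbf s)\big)^2\le\varepsilon\sigma^2/9 .
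$$

Define

$$
\bar Q(\mathbf s')=\mathbb E_{\mathbf s}\sum_{1\le|S|\le D}g_{\mathbf s}[S]\prod_{k\in S}\nu_k(s_k'-p).
$$

By (10) and Jensen's inequality,

$$
\|\mathbb EF+\bar Q-F_{\le D}\|_2^2\le\varepsilon\sigma^2/9 .
$$

**Step 3: Random complex weights.** For a complex number $z$ with $|z|\le1$, let $\mu_z$ be the law of $3e^{\mathrm i\theta}$, where $\theta$ has density

$$
\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j=1}^Nz\,3^{-j}e^{-\mathrm ij\theta}\Big).
$$

The density is nonnegative because $2\sum_{j\ge1}3^{-j}=1$. The moments of $\mu_z$ of orders $1,\dots,N$ all equal $z$. Moreover, $\mu_z$ is affine in $z$, and $\mu_0$ is uniform on the circle of radius $3$.

Draw $\mathbf s$, and draw $\omega$ uniformly from the unit circle. For each $k$ and each $a\in\{0,1\}$, independently draw $\zeta_k^a\sim\mu_{\omega\nu_k(a-p)}$. Define

$$
\zeta_k(\mathbf s')=\zeta_k^0+s_k'(\zeta_k^1-\zeta_k^0),\qquad
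Q(\mathbf s')=\operatorname{Re}\Big[\Big(\sum_{j=1}^D\bar\omega^j\Big)\,g_{\mathbf s}\big(\zeta(\mathbf s')\big)\Big].
$$

The map $\zeta(\mathbf s')$ is affine, and one complex product takes four real products. Hence every realization of $Q$ lies in $\mathcal N(Cr,C)$.

Fix $\mathbf s'$. Conditionally on $\mathbf s$ and $\omega$, the moment identity gives

$$
\mathbb E\,g_{\mathbf s}(\zeta(\mathbf s'))=\sum_Sg_{\mathbf s}[S]\,\omega^{|S|}\prod_{k\in S}\nu_k(s_k'-p).
$$

Multiplying by $\sum_{j=1}^D\bar\omega^j$ and averaging over $\omega$ keeps exactly the terms with $1\le|S|\le D$. Thus $\mathbb EQ(\mathbf s')=\bar Q(\mathbf s')$.

Now let $\mathbf s'$ be random as well. Since $\mathbb E(s'_k-p)=0$, the variables $\zeta_k(\mathbf s')$ are independent with law $\mu_0$, conditionally on $\mathbf s$ and $\omega$. Distinct monomials are orthogonal under this law, so

$$
\mathbb E\|Q\|_2^2\le D^2\,9^N\max_{\mathbf s}\|g_{\mathbf s}\|_F^2\le C\sigma^2 .
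$$

The average of $M$ independent copies of $Q$ has expected squared distance at most $C\sigma^2/M$ from $\bar Q$. Take $M=\lceil9C/\varepsilon\rceil$ and a realization with squared distance at most $\varepsilon\sigma^2/9$.

Place the $M$ networks side by side and add the constant $\mathbb EF$. The result lies in $\mathcal N(Cr,C)$. By the triangle inequality, its distance from $F$ is at most $\sqrt\varepsilon\,\sigma$. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Let $g^\star\in\mathcal N(q,L)$ be given by Theorem 3.1 at accuracy $\varepsilon'$.

*Capacity.* The class has $P\le(2qL+1)(K+qL+1)\le CKr$ parameters. For each input, the output is a polynomial of degree less than $2^{L+1}$ in these parameters. A class that is polynomial of degree $l$ in $P$ parameters has pseudo-dimension at most $2P\log_2(12l)$ (Anthony and Bartlett, 1999, Theorem 8.3). Thus our class has pseudo-dimension $V\le CKr$, and clipping does not increase it.

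Condition on $y_0$. We apply symmetrization, contraction, and the entropy bound for bounded classes of pseudo-dimension $V$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). They bound the expected uniform deviation of the clipped empirical risk by $O(R^2\sigma^2\sqrt{V/m})$.

*Clipping.* Let $F_0=F-\mathbb EF$. The one-sided Efron–Stein inequality and Proposition 2.2 give

$$
\operatorname{Var}(F_0^2)\le4\,\mathbb E\Big[F_0^2\sum_k(\partial_kF)^2\Big]\le C_1\sigma^4 .
$$

Here and below, $C_1$ denotes constants independent of $\varepsilon'$. A fresh outcome $y$ therefore satisfies $\mathbb E(y-y_0)^4\le C_1\sigma^4$, and

$$
\mathbb E([y]-y)^2\le\frac{\mathbb E(y-y_0)^4}{R^2\sigma^2}\le\frac{C_1\sigma^2}{R^2}.
$$

The same bound holds for $\mathbb E([F]-F)^2$. By Jensen's inequality it also holds for $\mathbb E(\bar F-F)^2$, where $\bar F(\mathbf s)=\mathbb E([y]\mid\mathbf s,y_0)$.

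*Error.* The clipped risk of $g$ equals $\|[g]-\bar F\|_2^2$ plus a term independent of $g$. Comparing $\hat g$ with $g^\star$ gives

$$
\mathbb E\|[\hat g]-\bar F\|_2^2\le\mathbb E\|[g^\star]-\bar F\|_2^2+O\big(R^2\sigma^2\sqrt{V/m}\big)+\sigma^2/m .
$$

Clipping is a contraction, so $\|[g^\star]-[F]\|_2^2\le\varepsilon'\sigma^2$. Combining the estimates,

$$
\mathbb E\|\widehat F-F\|_2^2\le C_1\sigma^2\big(\varepsilon'+R^{-2}+R^2\sqrt{V/m}+1/m\big).
$$

Choose $\varepsilon'$ small, then $R$ large, and then $m\ge CKr$. ∎

**Proof of Corollary 3.3.** Softmax cross-entropy has Hessian at most $I$, squared gradient norm at most $2$, and bounded derivatives of every positive order. The weights within each task sum to one. For $u\in\mathbb R^K$, in the original units,

$$
\Big\|\sum_ku_kh_k(\mathbf s)\Big\|^2\le\kappa\lambda\sum_{i\in\rm train}w_i\,u_{k(i)}^2\,\|\nabla\ell_i\|^2\le2\kappa\lambda\|u\|^2 .
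$$

So we may take $\gamma=2\kappa\lambda$. Since $\Gamma$ has rank at most $\min(K,d)$, we may take $r=\min(K,d)$. Assumption 2.1 then holds with $2\kappa^2$ in place of $\kappa$. ∎

### A.6 Proofs of the lower bounds

**The examples.** Let $\Theta\in\mathbb R^{r_0\times K}$ have $\|\Theta\|\le1$, and let $\lambda=\gamma=1$. Task $k$ has one sample of weight one. Its feature vector is column $k$ of $\Theta$, and its loss is $\ell(t)=-t$. Then $\widehat W(\mathbf s)=\Theta\mathbf s$ and $\Gamma=\Theta^\top\Theta$.

Use $r_0$ equally weighted test samples, with the coordinate vectors as features. Their metrics are shifts of $\phi(t)=\log(1+e^t)$, chosen so that

$$
F(\mathbf s)=\frac1{r_0}\sum_{j=1}^{r_0}\phi\Big(\tfrac12\langle\Theta_j,x\rangle\Big),\qquad x=2\mathbf s-\mathbf 1,
$$

where $\Theta_j$ is row $j$. Assumption 2.1 holds with $\kappa=1$, any $r\in[r_0,K]$, and $\sigma^2=1/r_0$.

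The linear training loss is only a convenience. It is the limit of $\log(1+e^{B-t})-B$ as $B\to\infty$. Our families are finite, so the arguments below also apply to logistic training with a large offset.

Write $x^S=\prod_{k\in S}x_k$. The Fourier coefficient of $x^S$ in $\phi(\frac12\langle\theta,x\rangle)$, for $|S|=D$, is

$$
\beta_D\prod_{k\in S}\theta_k,\qquad \beta_D=2^{-D}\,\mathbb E\,\phi^{(D)}\Big(\tfrac12\sum_k\theta_kz_k\Big). \tag{11}
$$

Here the $z_k$ are independent, uniform on $[-1,1]$ for $k\in S$ and uniform on $\{\pm1\}$ otherwise. Suppose that all nonzero entries of $\theta$ have the same magnitude and that $S$ lies in their support. Then $\beta_D$ depends neither on their signs nor on $S$.

**Proof of Theorem 4.1.** Let $K_0$ be the largest power of two with $2K_0\le K$, and let $r_0=\min(\lfloor r\rfloor,K_0)$. Then $r_0K_0\ge Kr/16$. Let $U$ consist of $r_0$ rows of a Hadamard matrix of order $K_0$, so that $UU^\top=K_0I$.

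A random $r_0\times K_0$ sign matrix has expected norm $O(\sqrt{K_0})$. Thus, for an absolute constant $C_0$, at least half of the sign matrices $V$ satisfy $\|V\|\le C_0\sqrt{K_0}$. By Hoeffding's inequality, a Hamming ball of radius $r_0K_0/4$ contains at most an $e^{-r_0K_0/8}$ fraction of all sign matrices. Greedy selection therefore gives at least $\frac12e^{r_0K_0/8}$ such matrices, any two of which satisfy $\|V-V'\|_F^2\ge r_0K_0$.

For each of them take

$$
\Theta=\frac{a}{\sqrt{K_0}}\,[\,U,\ V,\ 0\,],\qquad a=(1+C_0^2)^{-1/2},
$$

so that $\|\Theta\|\le1$. The argument of $\phi''$ in (11) has mean zero and variance at most $1/4$. Since $\phi''>0$, the number $\beta_2$ is bounded below by an absolute constant.

The pairwise coefficients between the first two blocks of tasks form the matrix $\beta_2a^2U^\top V/(r_0K_0)$. The squared distance between the pairwise parts for $V$ and $V'$ is therefore at least

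$$
\frac{\beta_2^2a^4}{r_0^2K_0^2}\,K_0\|V-V'\|_F^2\ge\beta_2^2a^4\sigma^2\ge16\,\varepsilon_0\sigma^2
$$

for a suitable absolute $\varepsilon_0>0$. By Markov's inequality, an estimator with the stated error identifies $V$ with probability at least $3/4$. For uniform $V$ and large $K$, Fano's inequality shows that the observations have mutual information $\Omega(Kr)$ with $V$.

For any constant $\mu$, the Gaussian maximum-entropy bound limits the information from run $t$, given its subset and the past, to

$$
\frac12\log\Big(1+\frac{\mathbb E(F(\mathbf s^{(t)})-\mu)^2}{\tau^2\sigma^2}\Big).
$$

For random subsets take $\mu=\mathbb EF$, which is the same for all $V$. By Proposition 2.2, the bound is $O(\log(2+1/\tau))$.

For adaptive subsets take $\mu=\phi(0)$. For every subset,

$$
|F-\phi(0)|\le\frac{\|\Theta x\|_1}{2r_0}\le\sigma\sqrt K ,
$$

so the bound is $O(\log(2+K/\tau))$. The chain rule for mutual information completes both cases. ∎

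**Proof of Theorem 4.2.** Take $r_0=1$ and $\Theta=\theta^\top$, with $\theta$ uniform on $\{\pm K^{-1/2}\}^K$. Then $\sigma=1$. By the central limit theorem,

$$
\beta_D\to\beta_D^\infty=2^{-D}\,\mathbb E\,\phi^{(D)}(z/2),\qquad z\sim N(0,1).
$$

Up to nonzero factors, these limits are the Hermite coefficients of $t\mapsto\phi(t/2)$. This function is not a polynomial, so infinitely many of them are nonzero. Fix $D>\max(J,1)$ with $\beta_D^\infty\ne0$.

By (11), the vector of degree-$D$ coefficients of $F$ has second-moment matrix $\beta_D^2K^{-D}I$ over the choice of $\theta$.

Condition on the subsets and on any randomness in a kernel fixed in advance. The degree-$D$ part of the surrogate then lies in a space of dimension at most $m$ that does not depend on $\theta$. The same is true for a function of Hamming distance chosen from the outcomes. Indeed, the degree-$D$ part of $\mathcal K(\mathbf s^{(t)},\cdot)$ is then a multiple of $\sum_{|S|=D}(x^{(t)})^Sx^S$, whichever function is chosen.

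The expected squared error, averaged over $\theta$, is therefore at least

$$
\beta_D^2K^{-D}\left(\binom KD-m\right).
$$

For $m\le K^J$, this tends to $(\beta_D^\infty)^2/D!$ as $K\to\infty$. Take $\varepsilon_J$ to be half of this limit. ∎
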